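# A Fundamental Lemma for Noisy Outputs Measured at Arbitrary Times under Gaussian Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many output measurements are needed to learn a linear system from one experiment when the measurement times cannot be chosen. A system of order at most $n$ with $m$ inputs is driven for $T$ steps by known Gaussian white noise. Its output is measured at $N$ arbitrary times that do not depend on the input. We prove that, with high probability, $O(n(m+\ln(T/N)))$ measurements determine each entry of the frequency response to within a constant multiple of the noise level, outside a prescribed fraction of the frequencies. The constants depend only on that fraction. The system need not be stable, controllable or observable, and its initial state is unknown. For $n\ge2$ and the worst measurement times, this count is optimal in order among all inputs with bounded fourth moment. For controllable, sample-based detectable systems with bounded online trajectories, we obtain a practically robustly stable moving horizon estimator from irregular offline state and output measurements with small noise. The offline fit is nonconvex, and no efficient algorithm is claimed.

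*Keywords:* Data-based estimation, irregular measurements, fundamental lemma, sample complexity

## 1. Introduction

Many data-based estimators and controllers rest on the fundamental lemma of Willems et al. (2005). For a controllable system of order $n$ with $m$ inputs, it shows that $O(nm)$ consecutive, exact measurements of a sufficiently excited trajectory determine all other trajectories. Wolff et al. (2024) built a moving horizon estimation (MHE) scheme on this result.

When measuring is costly, as with blood samples, consecutive measurements are rarely available. Wolff et al. (2025) therefore allow few and irregular measurements during the operation of a data-based MHE scheme. Their offline experiment is still recorded completely, although they point out that irregular offline data could be used under additional conditions. This raises the question of how many irregular measurements an offline experiment needs, and how strongly their noise is amplified.

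Existing extensions of the fundamental lemma use structure in the measurement pattern. Van Waarde et al. (2020) need complete windows. Alsalti et al. (2025) need complete submatrices of the Hankel matrix, and they give input conditions that guarantee success when outputs are missing periodically. The robust lemma of Coulson et al. (2023) and the finite-sample bounds of Oymak and Ozay (2019) and Bakshi et al. (2023) concern complete records and have system-dependent constants. Ruwanpathirana et al. (2026) estimate a structured state matrix from state observations with missing entries. The generic identifiability results of Sontag (2002) and Boullé et al. (2026) do not bound the effect of noise.

Three lines of work are closer to ours in their measurement counts. Krahmer et al. (2014) allow arbitrary measurement times for sparse impulse responses. Sun et al. (2022) identify low-order systems from one measurement in each of several independent experiments. DasGupta and Sontag (1996) bound by $O(n\ln T)$ the Vapnik–Chervonenkis dimension of linear systems used as classifiers of input sequences.

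We consider a single trajectory, an arbitrary measurement pattern, and all systems of order at most $n$ at once. Under Gaussian excitation, and once $N$ exceeds a constant multiple of $nm$, we show that noise is amplified by at most a constant times $(T/N)^{O(n/N)}$, outside a prescribed fraction of the frequencies. For the worst pattern, we prove a lower bound of the same form for every input with bounded fourth moment (Section 3). We then derive stability guarantees for an MHE scheme with irregular measurements in both phases (Section 4) and treat schedules of vanishing density (Section 5).

## 2. Preliminaries and Setup

We write $\mathbb I_{[a,b]}$ for the integers in $[a,b]$, $\|\cdot\|$ for the Euclidean and spectral norms, and $\mu$ for the uniform probability measure on the unit circle. For a set $\Omega$ of $N$ time instants, let
$$\|y\|_\Omega=\Big(\frac1N\sum_{t\in\Omega}\|y(t)\|^2\Big)^{1/2}.$$

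We consider real systems
$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t)\tag{1}$$
with $m$ inputs and order (state dimension) at most $n$, where $m,n\ge1$. Except in Section 4, the output is scalar. Several outputs are covered by applying the results to each of them. The transfer function from input $j$ to the output is denoted by $G_j$.

**Definition 1.** For a scalar rational function $G$ and $\beta\in(0,1)$, let
$$[G]_\beta=\inf\{s\ge0:\ \mu(|G|>s)\le\beta\}.$$

Thus $|G|\le[G]_\beta$ at all but a fraction $\beta$ of the frequencies. This number is finite even if $G$ has poles on the unit circle, and it vanishes only for $G\equiv0$. By Fatou's lemma, it is lower semicontinuous under convergence almost everywhere.

In the *offline phase*, a known input is applied on $\mathbb I_{[0,T-1]}$, starting from an unknown state. Noisy measurements are taken on a set $\Omega\subset\mathbb I_{[0,T-1]}$ with $N$ elements. We call
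$$\delta=T/N$$
the *mean gap*. In the *online phase*, the state must be estimated from inputs and irregular output measurements.

**Assumption 1.** The entries of the offline input $u(0),\dots,u(T-1)$ are independent standard Gaussian variables.

## 3. Fundamental Lemma for Arbitrary Measurement Times

We state the main theorem for a family $\mathcal O$ of possible measurement sets. The basic case is that of one given set, $|\mathcal O|=1$.

**Theorem 1.** *For every $\beta\in(0,1)$ there is a constant $K_\beta$ with the following property. Let Assumption 1 hold, let $K_\beta nm\le N\le T$, and let $\mathcal O$ be a fixed nonempty family of $N$-element subsets of $\mathbb I_{[0,T-1]}$. Put*
$$\kappa=K_\beta\big(|\mathcal O|\,\delta^{\,n}\big)^{K_\beta/N}.\tag{2}$$
*With probability at least $1-e^{-N/K_\beta}$, the inequality*
$$\max_{j}\,[G_j-G_j']_\beta\le\kappa\,\|y-y'\|_\Omega\tag{3}$$
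*holds simultaneously for all $\Omega\in\mathcal O$, all pairs of systems of order at most $n$, and all their outputs $y,y'$ under this input, from arbitrary initial states.*

The proof is given in Appendix A. Suppose that the measurement noise has norm at most $\varepsilon$ on $\Omega$. Then every model of order at most $n$ that fits the measurements to within $\varepsilon$ has error at most $2\kappa\varepsilon$ in the sense of (3). For $\varepsilon=0$, the transfer function is determined exactly. For a controllable system, so are all its input/output trajectories, as in the classical lemma.

Two choices of $\mathcal O$ are of particular interest.

- **One arbitrary set.** Here $\kappa\le eK_\beta$ as soon as
$$N\ge K_\beta\,n\,(m+\ln\delta).\tag{4}$$
- **All sets.** Since $|\mathcal O|\le(e\delta)^N$, the gain $\kappa$ is bounded by a polynomial in $\delta$ that depends only on $\beta$. The measurement times may then depend on the input and on the system, as in event-triggered sampling.

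The next theorem shows that the dependence on $n$, $m$ and $\delta$ is necessary. To normalize the input, we use the condition
$$\frac1{|\Omega|}\sum_{t\in\Omega}u_1(t)^4\le16.\tag{5}$$
It holds for all inputs bounded by $2$. Under Assumption 1, it holds with probability at least $13/16$.

**Theorem 2.** *There is an absolute constant $K_0$ such that the following holds for $2\le n\le N\le T$.*

*(a) There is an $N$-element set $\Omega\subset\mathbb I_{[0,T-1]}$ such that, for every input satisfying (5), two systems of order at most $n$ with suitable initial states satisfy*
$$G_1-G_1'\equiv1,\qquad\|y-y'\|_\Omega\le K_0\,\delta^{-n/(96N)}.$$

*(b) If $N<m(n+1)$, then for every input and every $N$-element set, two systems of order at most $n$ with different transfer functions give the same measurements.*

*(c) For every input satisfying (5) on $\mathbb I_{[0,T-1]}$, there are an $N$-element set $\Omega$ and two systems of order at most one with $G_1-G_1'\equiv1$ and $\|y-y'\|_\Omega\le12/\delta$.*

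The proof is given in Appendix B. In part (a), the input may be designed with full knowledge of $\Omega$.

To compare the two theorems, take the best constant in (3) over all inputs satisfying (5), and let $\kappa^*$ be its maximum over all $N$-element sets. For $n\ge2$ and $N\ge K_\beta nm$, we obtain
$$K_0^{-1}\,\delta^{\,n/(96N)}\le\kappa^*\le K_\beta\,\delta^{\,K_\beta n/N}.$$
Together with part (b), this shows that the count (4) is necessary for a bounded gain, up to a constant factor. Part (c) shows that a polynomial dependence on $\delta$ is unavoidable if the times may depend on the input.

**Remark 1.** Some frequencies must be excluded. For small $s>0$, the system $G(z)=s/(z-1)$ has an arbitrarily small output on a finite interval, although its frequency response is unbounded.

**Remark 2.** Theorem 1 also covers outliers. Suppose that a quarter of the measurements are corrupted arbitrarily and that the fit may discard a quarter. Taking for $\mathcal O$ the subsets of $\Omega$ of size $\lceil N/2\rceil$ changes only the constants.

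## 4. MHE Framework and Robust Stability Guarantees

Let the true system have order $n$ and $p$ outputs, and write
$$\Theta=\begin{bmatrix}A&B\\C&D\end{bmatrix}.$$
As in Wolff et al. (2025), states are measured offline in order to fix their coordinates. Here, states and outputs are measured only on an arbitrary fixed set $\Omega^d\subset\mathbb I_{[0,T-1]}$ with $N$ elements. Their stacked noise is at most $\bar\varepsilon^d$ in the norm $\|\cdot\|_{\Omega^d}$.

We select any model $\hat\Theta$ of the same dimensions and any initial state whose simulated states and outputs fit these measurements to within $\bar\varepsilon^d$. The true system is one such model.

Online, we measure $\tilde y(i)=y(i)+v(i)$ for $i$ in a set $\Omega^o$. Fix a horizon $L$ and a prior $\hat x(0)$. At time $t\ge1$, let $s=\max\{0,t-L\}$. Denote by $\bar x(i;\xi)$ and $\bar y(i;\xi)$ the state and output of $\hat\Theta$ under the applied input, starting from $\xi$ at time $s$. We solve
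$$\min_{\xi\in\mathbb X}\ \eta^{t-s}\|\xi-\hat x(s)\|^2+\sum_{i\in\Omega^o\cap\mathbb I_{[s,t-1]}}\eta^{t-i-1}\|\bar y(i;\xi)-\tilde y(i)\|^2\tag{6}$$
and set $\hat x(t)=\bar x(t;\xi^*)$ for a minimizer $\xi^*$. The set $\mathbb X$ and the discount factor $\eta$ come from the following assumptions.

**Assumption 2.** The pair $(A,B)$ is controllable. The online states and inputs remain in compact sets $\mathbb X$ and $\mathbb U$.

**Assumption 3.** There are $c\ge1$ and $\eta\in(0,1)$ such that, for all $0\le s\le t$ and $\xi\in\mathbb R^n$,
$$\|A^{t-s}\xi\|^2\le c^2\Big(\eta^{t-s}\|\xi\|^2+\sum_{i\in\Omega^o\cap\mathbb I_{[s,t-1]}}\eta^{t-i-1}\|CA^{i-s}\xi\|^2\Big).$$

Assumption 3 is a time-uniform form of the sample-based detectability condition of Wolff et al. (2025). No such condition is imposed on $\Omega^d$.

**Theorem 3.** *Let Assumptions 1–3 hold, let $N\ge K_{1/4}nm$, and let $L$ satisfy $\lambda:=(2c)^{1/L}\sqrt\eta<1$. Define $\kappa$ by (2) with $\beta=1/4$ and $|\mathcal O|=1$. There are $\varepsilon_0,c'>0$, depending only on $\Theta,\mathbb X,\mathbb U,L,c,\eta$, such that the following holds with probability at least $1-e^{-N/K_{1/4}}$. If $\kappa\bar\varepsilon^d\le\varepsilon_0$, then for all $t\ge0$,*
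$$\|x(t)-\hat x(t)\|\le2c\lambda^t\|x(0)-\hat x(0)\|+2c\!\!\sum_{i\in\Omega^o\cap\mathbb I_{[0,t-1]}}\!\!\lambda^{t-i-1}\|v(i)\|+c'\kappa\bar\varepsilon^d.$$

The proof is given in Appendix C. Under (4), the offset is linear in the offline noise, with a constant that depends on neither the length of the experiment nor the position of its measurements.

## 5. Application to Schedules of Vanishing Density

For random noise, the error also decreases with the number of measurements.

**Corollary 1.** *Consider Theorem 1 with one set $\Omega$. Let the vector of the $N$ noise values be centered Gaussian, independent of the input, with covariance at most $\sigma^2I$. Put $d_T=n(m+\ln(T/n))$. With probability at least $1-e^{-N/K_\beta}-e^{-d_T}$, every model of order at most $n$ whose squared output error on $\Omega$ is no larger than that of the true system satisfies*
$$\max_j\,[G_j-\hat G_j]_\beta\le K_1\,\kappa\,\sigma\sqrt{d_T/N},$$
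*where $K_1$ is an absolute constant.*

Now let $t_1<t_2<\cdots$ be any schedule with $\ln t_N=o(N)$, and take $T=t_N+1$. Then $\kappa$ stays bounded and $d_T/N\to0$. Hence the output-error fit converges in probability, in the sense of Definition 1, for every linear system of order at most $n$. This includes schedules such as $t_i=\lfloor e^{\sqrt i}\rfloor$, whose gaps tend to infinity and which eventually contain no complete window of length two.

## 6. Conclusion

We showed that, under Gaussian excitation, $O(n(m+\ln(T/N)))$ measurements at arbitrary times determine a linear system robustly at all but a prescribed fraction of the frequencies. For the worst times, no input with bounded fourth moment improves this order. Under Assumptions 2 and 3, this yields a data-based MHE scheme that needs a complete record in neither phase.

Our constants are not optimized, the experiment is run in open loop, and the fit is a nonconvex problem. Whether an efficient algorithm can attain the same measurement count for every pattern remains open.

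## References

Alon, N. (2009). Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.*, 18.

Alsalti, M., Markovsky, I., Lopez, V.G., and Müller, M.A. (2025). Data-based system representations from irregularly measured data. *IEEE Trans. Automat. Control*, 70.

Bakshi, A., Liu, A., Moitra, A., and Yau, M. (2023). A new approach to learning linear dynamical systems. *Proc. STOC*.

Birman, M.S. and Solomjak, M.Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.*, 73.

Boullé, N., Halikias, D., Otto, S.E., and Townsend, A. (2026). A zero-one law for one-shot system identification. arXiv:2607.15832.

Coulson, J., van Waarde, H.J., Lygeros, J., and Dörfler, F. (2023). A quantitative notion of persistency of excitation and the robust fundamental lemma. *IEEE Control Syst. Lett.*, 7.

DasGupta, B. and Sontag, E.D. (1996). Sample complexity for learning recurrent perceptron mappings. *IEEE Trans. Inform. Theory*, 42.

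DeVore, R.A. and Lorentz, G.G. (1993). *Constructive Approximation*. Springer.

Goldberg, P.W. and Jerrum, M.R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.*, 18.

Krahmer, F., Mendelson, S., and Rauhut, H. (2014). Suprema of chaos processes and the restricted isometry property. *Comm. Pure Appl. Math.*, 67.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Oymak, S. and Ozay, N. (2019). Non-asymptotic identification of LTI systems from a single trajectory. *Proc. American Control Conference*.

Ruwanpathirana, A.K., Tyagi, H., and Wang, S.G.W. (2026). Learning structured linear dynamical systems from missing observations. arXiv:2610.11869.

Sontag, E.D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.*, 12.

Sun, Y., Oymak, S., and Fazel, M. (2022). Finite sample identification of low-order LTI systems via nuclear norm regularization. *IEEE Open J. Control Syst.*, 1.

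Talagrand, M. (1998). Selecting a proportion of characters. *Israel J. Math.*, 108.

van Waarde, H.J., De Persis, C., Camlibel, M.K., and Tesi, P. (2020). Willems' fundamental lemma for state-space systems and its extension to multiple datasets. *IEEE Control Syst. Lett.*, 4.

Willems, J.C., Rapisarda, P., Markovsky, I., and De Moor, B.L.M. (2005). A note on persistency of excitation. *Systems Control Lett.*, 54.

Wolff, T.M., Krauss, I., Lopez, V.G., and Müller, M.A. (2025). Data-based moving horizon estimation under irregularly measured data. arXiv:2512.20259.

Wolff, T.M., Lopez, V.G., and Müller, M.A. (2024). Robust data-driven moving horizon estimation for linear discrete-time systems. *IEEE Trans. Automat. Control*, 69.

## Appendix A. Proof of Theorem 1

The proof has four parts. First, we show that the outputs generated by a fixed input form a set of small entropy. Second, we approximate the magnitude responses of all systems by a finite family. Third, we use this family to split the input into two independent components, the first of which has a bounded response. Finally, we show that the response to the second component cannot cancel it on $\Omega$.

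Throughout, $K$ denotes a constant that depends only on $\beta$ and may change from line to line. Let
$$k=2n,\qquad d=(m+1)k+m\le5nm,\qquad\mathcal D=d+k\ln(T/k).$$
By the choice of $K_\beta$, we may assume that $N/d$ is as large as needed. The difference of two systems has a realization of order $k$. It therefore suffices to prove $[G_j]_\beta\le\kappa\|y\|_\Omega$ for all systems of order $k$.

**Part I: Outputs generated by a fixed input.**

For an input $w$ on $\mathbb I_{[0,T-1]}$, let $Y(w)\subset\mathbb R^T$ consist of the outputs of all systems of order $k$ from all initial states. This set is closed under multiplication by real numbers.

**Lemma 1.** *Let $\Lambda:\mathbb R^T\to\mathbb R^r$ be linear, $r\ge2$, and $0<\tau\le1/2$.*

*(i) The unit vectors of $\Lambda Y(w)$ have a $\tau$-net with at most $e^{18\mathcal D}\tau^{-8d}$ elements.*

*(ii) A standard Gaussian vector $g\in\mathbb R^r$ lies within $\tau\sqrt r$ of a point of $\Lambda Y(w)$ with probability at most $e^{18\mathcal D}\tau^{-8d}(K\tau)^{r-1}$.*

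*Proof.* For $j\ge d$, let $h$ be the dimension of the space of polynomials of degree at most $j$, restricted to $\Lambda Y(w)$. Systems with distinct eigenvalues are dense. In modal coordinates, their outputs are
$$y(t)=Dw(t)+\sum_{i=1}^k\Big(\alpha_i\lambda_i^t+\sum_{s<t}\lambda_i^{t-1-s}\gamma_iw(s)\Big),$$
with $\alpha_i,\lambda_i\in\mathbb C$ and $\gamma_i\in\mathbb C^{1\times m}$.

A polynomial of degree at most $j$ in $\Lambda y$ thus becomes a polynomial of degree at most $j$ in the $d$ variables $(D,\alpha,\gamma)$ and of total degree at most $jT$ in the $\lambda_i$. It is invariant under permutations of the $k$ modes. It is therefore determined by the coefficients of those monomials whose $\lambda$-exponents are nondecreasing.

Adding $1,2,\dots,k$ to such exponents gives distinct positive integers with sum at most $jT+k^2\le2jT$. There are at most $(2jT)^k/k!^2$ choices for them. Hence
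$$h\le\binom{j+d}{d}\frac{(2jT)^k}{k!^2}\le\Big(\frac{2ej}d\Big)^d\Big(\frac{2e^2jT}{k^2}\Big)^k.$$
Using $k\le d$ and $(d/k)^k\le e^d$, we get $\ln h\le2d\ln(j/d)+6\mathcal D$. Choose $j=\lceil100\mathcal D/\tau^4\rceil$. Since $d\ln(\mathcal D/d)\le\mathcal D$,
$$\ln h\le18\mathcal D+8d\ln(1/\tau)\le22\mathcal D/\tau^2<j\tau^2/4.\tag{A.1}$$

We conclude with a standard rank argument, compare Alon (2009). Suppose that $\Lambda Y(w)$ contains $h+1$ unit vectors $e_i$ at mutual distance at least $\tau$. The matrix with entries
$$\Big(\frac{1+\langle e_i,e_l\rangle}2\Big)^j$$
has rank at most $h$, because each row consists of values of a polynomial of degree $j$. Its diagonal entries are $1$ and its other entries lie in $[0,e^{-j\tau^2/4}]$. By (A.1), it is strictly diagonally dominant and hence invertible. This contradiction proves (i).

For (ii), suppose that $\|g-y\|\le\tau\sqrt r$ with $y\in\Lambda Y(w)$. Then $g$ is within $\tau(2\sqrt r+\|g\|)$ of the line through some net vector. Decompose $g=(g_1,g_\perp)$ along this line. It follows that
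$$\|g_\perp\|\le2\tau(2\sqrt r+|g_1|).$$
For a fixed line, we have
$$\mathbb P(\|g_\perp\|\le s)\le\big(es^2/(r-1)\big)^{(r-1)/2},\qquad\mathbb E|g_1|^{r-1}\le r^{(r-1)/2}.$$
Conditioning on $g_1$ bounds the probability by $(K\tau)^{r-1}$. A union bound over the net proves (ii). ∎

**Part II: A finite family of magnitude responses.**

We consider the first input channel and write $G=G_1=b/a$. Here $a$ and $b$ are real polynomials of degree at most $k$, and $a$ is the characteristic polynomial of $A$. We call a system *normalized* if $a$ has no zero on the unit circle and $[G]_\beta=1$. Let $\Gamma$ be the set of $T$-th roots of unity.

**Lemma 2.** *There is a set $\Phi$ of at most $e^{Kk}$ real functions on the unit circle, each with $\phi(\bar z)=\phi(z)$, such that for every normalized system some $\phi\in\Phi$ makes*
$$E=\big\{z\in\Gamma:\ |G(z)|\ge1,\ \big|\ln|G(z)|-\phi(z)\big|\le1\big\}$$
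*a set of at least $\beta T/4$ points.*

*Proof.* We regard $f=\ln|G|$ as an even function of the angle $\omega$ and take $L^1$ norms with respect to $\mu$. After reflecting roots into the closed unit disc, $f$ is a constant $c_0$ plus at most $2k$ terms $\pm\ln|e^{i\omega}-\lambda|$ with $|\lambda|\le1$. Each logarithm has mean zero and is at most $\ln2$, so $\|f-c_0\|_1\le3k$. Normalization gives $\mu(f\ge0)\ge\beta$ and $\mu(f\le0)\ge1-\beta$. Therefore $|c_0|\le Kk$ and $\|f\|_1\le Kk$.

The second difference of $\ln|e^{i\omega}-1|$ with step $s$ has $L^1$ norm $O(s)$. Indeed, its only singularity is $\ln|\omega|$, and $\int_{\mathbb R}\big|\ln|1-s^2/\omega^2|\big|\,d\omega$ is a finite multiple of $s$. The same bound holds for every $|\lambda|\le1$ by convolution with a Poisson measure.

Jackson's theorem bounds the $L^1$ error of trigonometric approximation of degree $M$ by a constant times the largest $L^1$ norm of a second difference with step at most $1/M$ (DeVore and Lorentz, 1993, Ch. 7). Hence there are even trigonometric polynomials $p_l$ of degree at most $2^l$ and a constant $K'\ge1$, depending only on $\beta$, such that
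$$\|f-p_l\|_1\le K'k2^{-l},\qquad\|p_l-p_{l-1}\|_1\le K'k2^{-l}\qquad(l\ge0),$$
where $p_{-1}=0$.

We now use a multiscale net in the manner of Birman and Solomjak (1967). Let $J$ be minimal with $K'k2^{-J}\le\beta/6$. For $0\le l\le J$, approximate $p_l-p_{l-1}$ to within $(\beta/6)2^{l-J}$ in the $(2^l+1)$-dimensional space of even trigonometric polynomials of degree at most $2^l$. By comparing volumes, a fixed net with $(3\cdot4^{J-l})^{2^l+1}$ elements suffices.

Let $\Phi$ consist of all sums of one element from each net. Then $\ln|\Phi|\le K2^J\le Kk$, and $\|f-\phi\|_1\le\beta/2$ for some $\phi\in\Phi$. By Markov's inequality, the set $\{f\ge0,\ |f-\phi|\le1\}$ has measure at least $\beta/2$.

Finally, cut the circle at the zeros of
$$|b|^2,\qquad|b|^2-|a|^2,\qquad|ab|^2(f-\phi)',$$
omitting any of these functions that vanishes identically. They are trigonometric polynomials of degree at most $Kk$. On each of the resulting at most $Kk$ arcs, $f$ has constant sign and $f-\phi$ is monotone. The set above therefore meets each arc in an interval. It contains at least $\beta T/2-Kk\ge\beta T/4$ points of $\Gamma$. ∎

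**Part III: Splitting of the input.**

Assign a function $\phi$ from Lemma 2 to each normalized system. Define $\rho=e^{-\phi-1}$ on $E$ and $\rho=0$ on $\Gamma\setminus E$. Then $\rho(\bar z)=\rho(z)$ and
$$0\le\rho\le1\ \text{ on }\Gamma,\qquad e^{-2}\le|G|\rho\le1\ \text{ on }E.\tag{A.2}$$

Put $c_1=e^{-4}\beta/8$. Let $0<\epsilon\le c_1/10$, to be chosen in Part IV, and set $\zeta=\epsilon/\sqrt\delta$. We place two normalized systems in the same *class* if they have the same $\phi$ and, at every $z\in\Gamma$, the same signs of
$$|b|^2-|a|^2,\qquad|b|^2-e^{2\phi\pm2}|a|^2,$$
$$e^{-\phi-1}\operatorname{Re}(b\bar a)-s|a|^2,\qquad e^{-\phi-1}\operatorname{Im}(b\bar a)-s|a|^2\qquad(s\in\zeta\mathbb Z\cap[-1,1]).$$
For fixed $\phi$, these are at most $9T/\zeta$ quadratic polynomials in the $2k+1$ free coefficients of $a$ and $b$.

By Warren's theorem, $M\ge\nu$ polynomials of degree at most $2$ in $\nu$ variables have at most $(16eM/\nu)^\nu$ sign patterns in $\{-,0,+\}^M$ (Goldberg and Jerrum, 1995). Since $\delta\le T/k$, the number of classes is at most
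$$\big(KT/(k\epsilon)\big)^{Kk}.\tag{A.3}$$

Fix a class and a representative $G_*$. All members of the class share $E$ and $\rho$, and they satisfy $|G-G_*|\rho\le2\zeta$ on $\Gamma$. Let $\mathsf G$, $\mathsf G_*$ and $\mathsf R$ be the real circulant matrices with eigenvalues $G(z)$, $G_*(z)$ and $\rho(z)$ on the vectors $(z^t)_{t=0}^{T-1}$, $z\in\Gamma$. Put $\mathsf R'=(I-\mathsf R^2)^{1/2}$.

Let $u_1\in\mathbb R^T$ be the first input channel. Let $u^\circ$ be an independent copy of it, the same for all classes, and define
$$\xi=\mathsf Ru_1+\mathsf R'u^\circ,\qquad\xi'=\mathsf R'u_1-\mathsf Ru^\circ.$$
This transformation is orthogonal. Thus $\xi$ and $\xi'$ are independent standard Gaussian vectors, and $u_1=\mathsf R\xi+\mathsf R'\xi'$. In particular, $\xi$ is independent of the input $w=(\mathsf R'\xi',u_2,\dots,u_m)$.

For $z\in\Gamma$, the input $z^t$ on the first channel produces the output $G(z)z^t$ from the initial state $(zI-A)^{-1}B_1$, where $B_1$ is the first column of $B$. By superposition, $\mathsf G\mathsf R\xi$ is an output for the input $\mathsf R\xi$ on that channel. Consequently, every output $y$ of every member of the class under $u$ satisfies
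$$y-\mathsf G\mathsf R\xi\in Y(w).\tag{A.4}$$

**Part IV: Exclusion of cancellations.**

Except on an event of probability at most $(2/e)^T$, we have $\|u_1\|^2+\|u^\circ\|^2\le4T$. Then $\|\xi\|\le2\sqrt T$ for all classes, and
$$\|(\mathsf G-\mathsf G_*)\mathsf R\xi\|\le4\epsilon\sqrt N.$$

Fix $\Omega\in\mathcal O$ and let $S$ select the coordinates in $\Omega$. If a member of the class has an output with $\|y\|_\Omega\le\epsilon$, then (A.4) shows that
$$g=S\mathsf G_*\mathsf R\xi\quad\text{lies within }5\epsilon\sqrt N\text{ of a point of }SY(w).\tag{A.5}$$

The covariance of $g$ is a principal submatrix of the circulant matrix with eigenvalues $|G_*|^2\rho^2$. By (A.2) and Lemma 2, it is at most $I$, and each diagonal entry is at least $e^{-4}\beta/4=2c_1$. This holds wherever the measurements are placed.

Hence at least $r=\lceil c_1N\rceil$ eigenvalues of the covariance are at least $c_1$. A linear map of norm at most $c_1^{-1/2}$ therefore sends $g$ to a standard Gaussian vector in $\mathbb R^r$. We condition on $w$ and apply Lemma 1(ii) to the composition of this map with $S$, taking $\tau=5\epsilon/c_1$. The probability of (A.5) is at most
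$$e^{18\mathcal D}\tau^{-8d}(K\tau)^{r-1}.$$

Now sum over the classes and over $\mathcal O$. We use (A.3), the inequality $(T/k)^k\le e^N\delta^k$, and the fact that $N/d$ is large. The total is at most
$$|\mathcal O|\,K^N\delta^{Kn}\epsilon^{\,c_1N-Kd}\le|\mathcal O|\,K^N\delta^{Kn}\epsilon^{\,c_1N/2}.$$
For $\epsilon=1/\kappa$ and $K_\beta$ large enough, this is at most $e^{-N}$.

Outside these exceptional events, every normalized system satisfies $\|y\|_\Omega>1/\kappa$. Scaling the output gives $[G_1]_\beta\le\kappa\|y\|_\Omega$ whenever $A$ has no eigenvalue on the unit circle. Such systems are dense, outputs on a finite interval are continuous in the system matrices, and $[\cdot]_\beta$ is lower semicontinuous. The inequality therefore holds for all systems.

Repeating the argument for each input channel gives a failure probability of at most $m(e^{-N}+(2/e)^T)\le e^{-N/K_\beta}$. ∎

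## Appendix B. Proof of Theorem 2

For (a), the first system is $y=u_1$. The second is an oscillator bank with $B'=0$ and $D'=0$ whose free response imitates $u_1$ on $\Omega$. We first choose a pattern within a block and then repeat it at geometrically increasing distances.

**Part I: The pattern within a block.**

Let $W=\max\{1,\lfloor n/4\rfloor\}$, so that $n/8\le W\le n/2$. In this appendix, $\|x\|_p=(W^{-1}\sum_a|x_a|^p)^{1/p}$ on $\mathbb R^W$. Let $U$ be the orthogonal Hartley matrix
$$U_{la}=W^{-1/2}\big(\cos(2\pi la/W)+\sin(2\pi la/W)\big),\qquad l,a\in\mathbb I_{[0,W-1]}.$$

We use a random selection argument of the type found in Talagrand (1998). Let $\sigma_a$ be independent random signs. The contraction inequality (Ledoux and Talagrand, 1991, Thm. 4.12) removes the inner absolute values below at the cost of a factor $2$. Together with duality, it gives
$$\mathbb E\sup_{\|Ux\|_{4/3}\le1}\Big|\frac1W\sum_a\sigma_a|x_a|\Big|\le2\,\mathbb E\|U\sigma\|_4\le2\cdot3^{1/4}<3.$$

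Fix signs for which the supremum is at most $3$, and let $P$ be the larger of the two sign classes. Then $|P|\ge W/2$, and $\|x\|_1\le3\|Ux\|_{4/3}$ for all $x$ supported in $P$. By the Hahn–Banach theorem,
$$\text{every }v\in[-1,1]^P\text{ is the restriction of some }U^\top c\text{ with }\|c\|_4\le3.\tag{B.1}$$

**Part II: The schedule and the oscillators.**

Put
$$J=\lceil N/|P|\rceil\le3N/W,\qquad q=\big\lfloor(T/2W)^{1/J}\big\rfloor.$$
Then $q+1>\delta^{n/(24N)}$. If $q<7$, the claim holds for any $\Omega$ with $y'=0$, because (5) gives $\|u_1\|_\Omega\le2$. Assume therefore that $q\ge7$.

Let $s_j=Wq^j$ for $1\le j\le J$. The blocks $s_j+P$ are disjoint subsets of $\mathbb I_{[0,T-1]}$. Let $\Omega$ consist of any $N$ of their points.

Given an input satisfying (5), put $\alpha=q^{1/4}$. Replace by zero the values of $u_1$ that lie outside $\Omega$ or exceed $\alpha$ in modulus. This changes $u_1$ by at most $4/\alpha$ in $\|\cdot\|_\Omega$.

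By (B.1), the resulting values on block $j$ are the restriction of some $U^\top c_j$ with $\|c_j\|_4\le3\alpha$. Replace by zero the entries of $c_j$ that exceed $\alpha^3$ in modulus. This changes $c_j$ by at most $9/\alpha$ in $\|\cdot\|_2$. We can now write $c_{jl}=\alpha^3\cos(2\pi\theta_{jl})$ with $\theta_{jl}\in[0,1)$.

Define
$$\omega_l=\frac{2\pi}W\sum_{j=1}^J\lfloor q\theta_{jl}\rfloor\,q^{-j-1},\qquad y'(t)=\alpha^3\sum_{l=0}^{W-1}\cos(\omega_lt)\,U_{l,\,t\bmod W}.$$
The signal $y'$ is a free response of order at most $4W$, and of order at most $2$ if $W=1$. In both cases its order is at most $n$.

Reading off the digits in base $q$ gives
$$|\cos(\omega_ls_j)-\cos(2\pi\theta_{jl})|\le2\pi/q,\qquad0\le\omega_lW\le2\pi/q.$$
Expand $\cos(\omega_l(s_j+a))$ in powers of $a/W\in[0,1)$. The coefficient of the $i$-th power is at most $(2\pi/q)^i/i!$ in modulus. Applying the orthogonality of $U$ to each power separately, we obtain
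$$\|y'(s_j+\cdot)-U^\top c_j\|_2\le\alpha^3\big(2\pi/q+e^{2\pi/q}-1\big)\le6\pi/\alpha.$$
Since $JW\le3N$, the three errors add up to
$$\|u_1-y'\|_\Omega\le\big(4+\sqrt3\,(9+6\pi)\big)\,q^{-1/4}.$$
This proves (a).

**Part III: Statements (b) and (c).**

Finite impulse responses of length $n+1$ with zero initial state form a linear space of dimension $m(n+1)$. If $N<m(n+1)$, the linear map from this space to the measurements has a nontrivial kernel. This proves (b).

For (c), assume first that $T\ge2N$. At least $T/2$ values of $u_1$ lie in $[-3,3]$. Sort them and form $\lfloor T/2N\rfloor\ge\delta/4$ consecutive groups of size $N$. One group has range at most $24/\delta$. Let $\Omega$ be its time instants, let $y=u_1$, and let $y'$ be the constant free response equal to the midpoint of this range.

If $T<2N$, take the $N$ times with the smallest $|u_1|$ and $y'=0$. Then $\|y-y'\|_\Omega\le2\le12/\delta$. ∎

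## Appendix C. Proofs of Theorem 3 and Corollary 1

**Part I: Error of the offline model.**

We work on the event of Theorem 1 with $\beta=1/4$. Let $G^x$ and $G^y$ be the transfer matrices from the input to the state and to the output. Put
$$\Delta=\Theta-\hat\Theta,\qquad\Psi=\begin{bmatrix}G^x\\I_m\end{bmatrix}.$$
From $AG^x+B=zG^x$, $CG^x+D=G^y$ and the same identities for $\hat\Theta$, we obtain
$$\Delta\Psi=\begin{bmatrix}z(G^x-\hat G^x)\\G^y-\hat G^y\end{bmatrix}-\begin{bmatrix}\hat A\\\hat C\end{bmatrix}(G^x-\hat G^x).$$

The true and the fitted states and outputs differ by at most $2\bar\varepsilon^d$ on $\Omega^d$. Theorem 1 holds for all systems at once, so it applies to every scalar linear combination of these signals. Using $[F+F']_{1/2}\le[F]_{1/4}+[F']_{1/4}$, we find for all entries
$$[(\Delta\Psi)_{ij}]_{1/2}\le2\kappa\bar\varepsilon^d(1+\|\hat\Theta\|).$$

By controllability, $\theta^\top\Psi\not\equiv0$ for every real $\theta\ne0$. Lower semicontinuity and compactness give
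$$\gamma:=\min_{\|\theta\|=1}\max_j\,[(\theta^\top\Psi)_j]_{1/2}>0.$$
Applying this to each row of $\Delta$ yields
$$\gamma\|\Delta\|\le2\sqrt{n+p}\;\kappa\bar\varepsilon^d\,(1+\|\Theta\|+\|\Delta\|).$$
For $\varepsilon_0$ small enough, it follows that $\|\Delta\|\le c''\kappa\bar\varepsilon^d$ and $\|\Delta\|\le1$. Here and below, $c''$ depends only on the quantities listed in Theorem 3.

**Part II: Contraction of the estimation error.**

This part follows the usual MHE argument, compare Wolff et al. (2024, 2025). Write the cost in (6) as $\|\mathcal E(\xi)\|^2$, where $\mathcal E$ stacks the weighted residuals.

For initial states in $\mathbb X$ and inputs in $\mathbb U$, the trajectories of $\Theta$ and $\hat\Theta$ differ by at most $c''\|\Delta\|$ over $L$ steps. We apply Assumption 3 to $x(s)-\xi^*$ and then use the optimality of $\xi^*$:
$$\|x(t)-\hat x(t)\|\le c\,\|\mathcal E(x(s))-\mathcal E(\xi^*)\|+c''\|\Delta\|\le2c\,\|\mathcal E(x(s))\|+c''\|\Delta\|.$$
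Bounding the residuals at the true state gives
$$\|x(t)-\hat x(t)\|\le2c\,\eta^{(t-s)/2}\|x(s)-\hat x(s)\|+2c\!\!\sum_{i\in\Omega^o\cap\mathbb I_{[s,t-1]}}\!\!\eta^{(t-i-1)/2}\|v(i)\|+c''\|\Delta\|.$$

We have $\sqrt\eta\le\lambda$ and $2c\,\eta^{L/2}=\lambda^L$. Iterating over the full windows and one initial window proves Theorem 3, with an offset of at most $c''\|\Delta\|/(1-\lambda^L)$. ∎

**Part III: Proof of Corollary 1.**

Condition on $u$, and let $v\in\mathbb R^N$ be the noise. The hypothesis on the model is $\|S(\hat y-y)-v\|\le\|v\|$, where $\hat y-y\in Y(u)$. Expanding the square gives $\|S(\hat y-y)\|\le2Z$, where
$$Z=\sup\{\langle v,e\rangle:\ e\in SY(u),\ \|e\|=1\}.$$

Dudley's inequality bounds $\mathbb EZ$ by an absolute constant times $\sigma\int_0^2\sqrt{\ln\mathcal N(\tau)}\,d\tau$, where $\mathcal N(\tau)$ is the covering number of these unit vectors (Ledoux and Talagrand, 1991, Thm. 11.17). Lemma 1(i) therefore gives $\mathbb EZ=O(\sigma\sqrt{\mathcal D})$, and $\mathcal D\le5d_T$.

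By Gaussian concentration, $Z\le\mathbb EZ+\sigma\sqrt{2d_T}$ with probability at least $1-e^{-d_T}$. Substituting $\|\hat y-y\|_\Omega\le2Z/\sqrt N$ into (3) completes the proof. ∎
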